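# A short proof of the convergence rate for multistep approximations to unconstrained control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Hager's 1976 error estimate for multistep approximations of a smooth, fixed time, unconstrained control problem. The assumptions are his: the scheme has order $b\ge1$, the discrete costate has order $m\le b$ outside a terminal layer of a fixed number of grid points, and the Hessian of the discrete cost has a suitably bounded inverse and small off-diagonal entries. The error in the optimal discrete control is then $O(h)$ in the layer and $O(h^{\min\{3,m\}})$ elsewhere. The proof rests on one identity for the discrete cost and one energy inequality, and it uses no stability theory for multistep schemes.

## 1. Introduction

This paper concerns the error committed when a multistep scheme replaces the differential equation in the problem

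$$\text{minimize }\{x_0(1):\ \dot x(t)=f(x(t),u(t)),\ x(0)=\xi\}.\tag{1}$$

Here $x(t)\in R^{n+1}$, $u(t)\in R^\nu$, and $f$ is twice continuously differentiable and independent of the zeroth component $x_0$. We suppose that (1) has a bounded solution $u^*$, whose state $x^*$ and costate $p^*$ satisfy on $[0,1]$

$$\dot p^*=-f_x(x^*,u^*)^Tp^*,\qquad p^*(1)=(1,0,\dots,0)^T,\tag{2}$$

$$f_u(x^*,u^*)^Tp^*=0.\tag{3}$$

Under hypotheses (A1)–(A3) below, Hager [4, Thm. 2.1] found that the control error is $O(h)$ at the last few grid points and $O(h^{\min\{3,m\}})$ at the others, where $h$ is the grid interval and $m$ is the order of the discrete costate. Discrete adjoints of multistep schemes were later examined by Sandu [10], Beigel, Mommer, Wirsching and Bock [2], and Albi, Herty and Pareschi [1]. For Runge–Kutta and Peer schemes, see Hager [5] and Lang and Schmitt [7]. We know of no proof of the multistep theorem other than the original one.

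That proof introduces Kuhn–Tucker multipliers and transforms them into a costate. It then compares two discrete costates by a stability lemma of Henrici [6], and finally builds an approximate inverse of the Hessian from its diagonal. None of these steps is needed below. When the scheme is written in summed form, the cost can be expressed exactly through the one costate that appears in the hypotheses. An energy inequality then bounds each part of the error in terms of the other.

Several ideas are borrowed. From [4] we keep the plan of estimating the gradient of the discrete cost at $u^*$, and the use of a multiple of (3) near $t=1$. The summed form is that of Wolkenfelt [11] and Lubich [8], and adjoints are obtained by matrix transposition in [1]. The identity for the cost is a discrete relative of Rozonoer's increment formula [9]. Passing from a mean square bound to a pointwise bound is a familiar device in control theory; see Dontchev and Hager [3]. No result from these papers is used in the proof.

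Section 2 contains the whole proof. Section 3 compares it with the original and checks the Hessian conditions in an example. The one-step schemes of [4] are not considered.

## 2. Multistep schemes

Let $h=1/N$ and $t_k=kh$. The discrete state $y$ and control $v$ are related by

$$\sum_{j=0}^r a(j)\,y(k+j)=h\sum_{j=0}^r b(j)\,f(y(k+j),v(k+j)),\qquad 0\le k\le N-r,\tag{4}$$

where $a(r)\ne0$ and the values of $y(k)$ and $v(k)$ for $k<r$ are fixed and exact. From now on, grid functions are indexed by $r,\dots,N$. As in [4], it is understood that (4) determines $y$ as a $C^2$ function of $v$, and that the cost $J(v)=y_0(N)$ has a minimizer $v^h$. Put $v^*(k)=u^*(t_k)$, and let $y^*$ be the state generated by $v^*$.

Let $G(k)=f_x(x^*(t_k),u^*(t_k))^T$, let $e(N)=(1,0,\dots,0)^T$, and let $e(k)=0$ for $k\ne N$. The *discrete costate* $q$ is defined, for small $h$, by

$$\sum_{j=0}^r a(j)\,q(k-j)=\sum_{j=0}^r b(j)\,[hG(k-j)q(k-j)+e(k-j)],\qquad 2r\le k\le N+r,\tag{5}$$

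where terms with argument greater than $N$ are zero. This is the scheme (11)–(12) of [4], with its coefficients evaluated on the optimal trajectory.

Fix an integer $\Delta\ge1$. The indices $k>N-\Delta$ form the *layer*, and the remaining indices form the *interior*. We write $|\cdot|$ for the Euclidean norm and $\|z\|=\max_k|z(k)|$, with the same symbols for the induced matrix norms. The block of the Hessian belonging to $v(j)$ and $v(k)$ is $D^2J(v)_{jk}$. Throughout, $h$ is sufficiently small, and all constants are independent of $h$ and of the grid indices. The hypotheses are as follows.

**(A1)** The scheme has order $b\ge1$: $\;y^*(k)-x^*(t_k)=O(h^b)$.

**(A2)** In the interior, $q(k)-p^*(t_k)=O(h^m)$. Here $m=\min\{s,b\}$, and $s\ge0$ is the order to which (5) reproduces the terminal condition. Only $0\le m\le b$ will matter.

**(A3)** There is a constant $K$ such that, for every $v$ on the segment from $v^h$ to $v^*$,

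- (ii) $|D^2J(v)_{jk}|\le Kh^2$ if $j\ne k$;
- (iii) $|D^2J(v)_{jk}|\le Kh^3$ if $j\ne k$ and at least one of $j,k$ is in the layer;
- (iv) $\|D^2J(v)^{-1}\|\le K/h$.

The numbering is that of [4]. Condition (i) of that paper, a lower bound on the diagonal, need not be assumed.

The analysis has three steps. The first puts (4) and (5) in summed form, the second estimates $DJ(v^*)$, and the third shows that every principal submatrix of the averaged Hessian has an inverse of size $O(1/h)$.

**Step 1.** *The summed equations.* Let $A$ and $B$ be the lower triangular Toeplitz matrices with $a(r-j)$ and $b(r-j)$ on the $j$th subdiagonal for $0\le j\le r$, and zeros elsewhere. Then (4) says that $Ay-hBf(y,v)$ depends only on the starting values, and (5) says that $A^Tq=B^T(e+hGq)$. Lower triangular Toeplitz matrices commute, so $W=A^{-1}B=BA^{-1}$ gives

$$y=c+hWf(y,v),\qquad q=W^T(e+hGq),\tag{6}$$

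with $c$ independent of $v$. The $j$th subdiagonal of $W$ holds the $j$th Taylor coefficient $\omega_j$ of $\sum_i b(r-i)\zeta^i\big/\sum_i a(r-i)\zeta^i$, which does not depend on $N$. Written out, the second equation is

$$q(k)=\omega_{N-k}\,e(N)+h\sum_{j=k}^N\omega_{j-k}\,G(j)q(j).\tag{7}$$

The zeroth row of $G(j)$ vanishes, so $q_0(k)=\omega_{N-k}$. Hence (A2) shows that the sequence $\{\omega_j\}$ is bounded.

In the layer, the sum in (7) has at most $\Delta$ terms. The maximum $M$ of $|q(k)|$ over the layer therefore satisfies $M\le C+ChM$. With (A2), this gives $\|q\|=O(1)$. Since $p^*(t_k)=e(N)+O(h)$ in the layer by (2), equation (7) now yields

$$q(k)=\omega_{N-k}\,p^*(t_k)+O(h)\qquad\text{for }k>N-\Delta.\tag{8}$$

**Step 2.** *The gradient at $v^*$.* Take the inner product of the first equation in (6) with $e+hGq$, and use the second. Since $e^Ty=J(v)$, we obtain the identity

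$$J(v)=c^T(e+hGq)+h\sum_j q(j)^T\big[f(y(j),v(j))-G(j)^Ty(j)\big],\tag{9}$$

in which $c$, $G$ and $q$ do not depend on $v$. Fix $k$, and let $\eta(j)=\partial y(j)/\partial v(k)$ at $v=v^*$. Differentiating (9) gives

$$DJ(v^*)(k)=hf_u(y^*(k),v^*(k))^Tq(k)+h\sum_j\eta(j)^T\big[f_x(y^*(j),v^*(j))^T-G(j)\big]q(j).\tag{10}$$

Put $\sigma_j=1+\sum_{i\le j}|\eta(i)|$. Differentiating the first equation in (6) gives $\sigma_j-\sigma_{j-1}=|\eta(j)|\le Ch\sigma_j$, so that $\sigma_N\le(1-Ch)^{-N}=O(1)$. The bracket in (10) is $O(h^b)$ by (A1), and consequently

$$DJ(v^*)(k)=hf_u(x^*(t_k),u^*(t_k))^Tq(k)+O(h^{b+1}).$$

By (3), any multiple of $p^*(t_k)$ may be subtracted from $q(k)$ in this formula. Subtract $p^*(t_k)$ in the interior and $\omega_{N-k}p^*(t_k)$ in the layer. Then (A2) and (8) give

$$DJ(v^*)(k)=\begin{cases}O(h^{m+1}),&k\le N-\Delta,\\[2pt] O(h^2),&k>N-\Delta.\end{cases}\tag{11}$$

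**Step 3.** *An energy inequality.* Let $d=v^*-v^h$ and $H=\int_0^1D^2J(v^h+\theta d)\,d\theta$. Since $DJ(v^h)=0$,

$$Hd=DJ(v^*).\tag{12}$$

Being an average, $H$ inherits (ii) and (iii). By (iv), every eigenvalue of the symmetric matrix $D^2J(v^h+\theta d)$ has modulus at least $h/K$. The smallest eigenvalue is continuous in $\theta$, and it is nonnegative at $\theta=0$ because $v^h$ is a minimizer. It is therefore at least $h/K$ on the whole segment, and

$$z^THz\ge\frac hK\sum_k|z(k)|^2\qquad\text{for all }z.\tag{13}$$

**LEMMA 2.1.** *Let the symmetric matrix $H$ satisfy* (ii) *and* (13). *If $z$ vanishes outside an index set $S$, and $|(Hz)(k)|\le\varepsilon$ for $k\in S$, then $\|z\|\le K(1+K^2)\,\varepsilon/h$.*

*Proof.* Let $\tau=\sum_k|z(k)|$. There are at most $1/h$ indices, so the Schwarz inequality and (13) give

$$h^2\tau^2\le h\sum_k|z(k)|^2\le Kz^THz\le K\varepsilon\tau .$$

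Thus $h^2\tau\le K\varepsilon$. For $k\in S$, it follows from (13) and (ii) that

$$\frac hK|z(k)|\le|H_{kk}z(k)|\le\varepsilon+Kh^2\tau\le(1+K^2)\varepsilon.\qquad\square$$

We can now prove Hager's theorem.

**THEOREM 2.1.** *Under the standing assumptions on* (1) *and* (4), *suppose that* (A1)–(A3) *hold, and let $l=\min\{3,s,b\}$. Then*

$$|v^h(k)-u^*(t_k)|=\begin{cases}O(h^l),&r\le k\le N-\Delta,\\[2pt] O(h),&N-\Delta<k\le N.\end{cases}$$

*Proof.* Write $d=d'+d''$, where $d'$ is supported in the interior and $d''$ in the layer. By (11), (12) and (iii),

$$|(Hd')(k)|\le Ch^{m+1}+\Delta Kh^3\|d''\|\qquad\text{in the interior},$$

$$|(Hd'')(k)|\le Ch^2+NKh^3\|d'\|\qquad\text{in the layer}.$$

Lemma 2.1, applied to $d'$ and to $d''$, gives

$$\|d'\|\le C(h^m+h^2\|d''\|),\qquad \|d''\|\le C(h+h\|d'\|).\tag{14}$$

Insert the second inequality into the first and absorb the resulting term $Ch^3\|d'\|$. This gives $\|d'\|=O(h^m+h^3)=O(h^l)$. The second inequality then gives $\|d''\|=O(h)$. $\square$

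## 3. Discussion of results and an example

*Comparison with the original proof.* The argument above settles two points left open in [4].

First, (12) is written there with the Hessian at a single intermediate point. This is exact for quadratic $J$, but not in general: for $J=v_1^3/3+v_2^4/4$ on the segment from $(0,0)$ to $(1,1)$, it would require $2\theta=3\theta^2=1$. An average must be used instead, and a bound on inverses need not survive averaging. The positivity (13) does survive, which is the reason for Step 3.

Second, the bounds combined in [4] give $O(h^m)+O(h)$ in the layer, and this is the stated estimate only when $m\ge1$. The inequalities (14) also cover $m=0$, the case of the Milne schemes.

One may prefer to state (A2) for the costate with coefficients $G(k)=f_x(y^*(k),v^*(k))^T$. The proof is then the same, except that the sum in (10) vanishes.

*The exponent 3.* By (14), the $O(h)$ error in the layer reaches the interior multiplied by $h^2$, a factor supplied by (iii). If (iii) is dropped and the other hypotheses are kept, the same reasoning gives

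$$\|d'\|\le C(h^m+h\|d''\|),\qquad\|d''\|\le C(h+\|d'\|).$$

For $m\ge1$, the error is then $O(h^{\min\{2,m\}})$ in the interior and $O(h)$ in the layer.

*An example.* Consider the scalar problem used in [4] to illustrate (A3):

$$\text{minimize}\int_0^1[\gamma x_1^2+u^2]\,dt,\qquad\dot x_1=\alpha x_1+\beta u,\qquad\gamma\ge0.$$

Suppose that the weights $\omega_j$ lie between two positive constants, as they do for the four schemes in Table 2 of [4]. By (6),

$$J(v)=\text{const}+h\sum_i\omega_{N-i}\,[\gamma y_1(i)^2+v(i)^2],$$

where $y_1$ is affine in $v$. The Hessian is thus constant and satisfies (13) for a suitable $K$. The derivative $\partial y_1(i)/\partial v(k)$ vanishes for $i<k$, and it is $O(h)$ as in Step 2. Hence

$$|D^2J_{jk}|\le Ch^3\,(N+1-\max\{j,k\})\qquad\text{for }j\ne k,$$

which gives (ii) and (iii). Lemma 2.1, with $S$ the set of all indices, gives (iv). So (A3) holds for every $\gamma\ge0$, whereas the diagonal dominance argument in [4] requires $\gamma$ to be small.

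## References

[1] G. Albi, M. Herty and L. Pareschi, *Linear multistep methods for optimal control problems and applications to hyperbolic relaxation systems*, Appl. Math. Comput., 354 (2019), pp. 460–477; arXiv:1807.08547.

[2] D. Beigel, M. S. Mommer, L. Wirsching and H. G. Bock, *Approximation of weak adjoints by reverse automatic differentiation of BDF methods*, Numer. Math., 126 (2014), pp. 383–412; arXiv:1109.3061.

[3] A. L. Dontchev and W. W. Hager, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., 31 (1993), pp. 569–603.

[4] W. W. Hager, *Rates of convergence for discrete approximations to unconstrained control problems*, SIAM J. Numer. Anal., 13 (1976), pp. 449–472.

[5] W. W. Hager, *Runge–Kutta methods in optimal control and the transformed adjoint system*, Numer. Math., 87 (2000), pp. 247–282.

[6] P. Henrici, *Discrete Variable Methods in Ordinary Differential Equations*, John Wiley, New York, 1962.

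[7] J. Lang and B. A. Schmitt, *Discrete adjoint implicit Peer methods in optimal control*, arXiv:2002.12081, 2020.

[8] C. Lubich, *Convolution quadrature and discretized operational calculus. I*, Numer. Math., 52 (1988), pp. 129–145.

[9] L. I. Rozonoer, *L. S. Pontryagin's maximum principle in the theory of optimal systems. I*, Automat. Remote Control, 20 (1959), pp. 1288–1302.

[10] A. Sandu, *Reverse automatic differentiation of linear multistep methods*, in Advances in Automatic Differentiation, Lect. Notes Comput. Sci. Eng. 64, Springer, Berlin, 2008, pp. 1–12.

[11] P. H. M. Wolkenfelt, *The construction of reducible quadrature rules for Volterra integral and integro-differential equations*, IMA J. Numer. Anal., 2 (1982), pp. 131–152.
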